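# One Lost Antenna: The Many-Worker Limit of Graph Convolutional Power Allocation in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best performance that the graph convolutional network (GCN) power policy of Li, Perazzone, Swami, and Segarra can reach in a matched-filter uplink with a fixed number $n\ge2$ of antennas and $L\to\infty$ equally weighted workers. We assume that the channels are independent with a common, regular, full-support law, such as Rayleigh fading, and that the numerical cutoff on the sigmoid output vanishes polynomially in $L$. In the limit, the optimal policy delivers $V(n)$ model updates per round, where $V$ is explicit and nearly linear. The best GCN, with depth, width, and weights chosen freely for each $L$, delivers exactly $V(n-1)$. Hence the parameterization error in the existing guarantee cannot be driven to zero. If the input to the last convolution is bounded by $L^\gamma$, with $1/\gamma$ not an integer, exactly $\min\{n,\lceil1/\gamma\rceil\}$ antennas are lost. Adding self-loops and an output bias removes the loss when $\gamma>1$. For spatially white channels, it does not reduce the loss when $\gamma<1$.

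## I. Introduction

In wireless federated learning (FL), workers upload local models over a shared channel, and the server aggregates those that arrive intact [1]. Transmit powers therefore decide how much the server learns in each round. Li, Perazzone, Swami, and Segarra [2], extending [3], maximize the expected weighted number of successful uploads under rate and energy constraints. Their method, PDG, applies a GCN to the channel-state information (CSI) matrix and trains it by a primal-dual algorithm.

The guarantee for PDG [2, Theorem 2] follows the approach of [4]. The parameterized dual value differs from the optimum by at most a multiple of the error with which the network approximates arbitrary policies. Later work proves exact strong duality for suitable universal parameterizations [5]. These results leave open whether a large enough GCN makes the error vanish, and how much is lost if it does not.

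Several limits on graph networks are known. Closest to our setting, Peng, Guo, and Yang [6] exhibit channel matrices that vertex networks with linear aggregation cannot distinguish. A convolution without residual connections is not universal on the complete graph [7]. Networks with fixed weights converge to limiting objects on large random graphs [8], [9], and they transfer across sizes on suitable sparse geometric graphs [10]. In multi-label classification, a low-rank matrix followed by a sigmoid cannot produce certain label sets [11]. To our knowledge, no earlier result identifies the exact loss of a GCN power policy under continuous fading when depth, width, and weights are unrestricted.

We compute this loss for PDG in the many-worker limit. With matched filters, the last convolution evaluates a rescaled Hermitian form at each worker's channel direction, so the workers that transmit essentially fill a quadratic cone. The cone must be thin, or interference destroys every packet. A thin quadratic cone lies close to a hyperplane, and one receive dimension goes unused.

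This mechanism is related to the bottleneck of [11], but rank alone does not explain it. A well-chosen matrix of rank $2k+1$ can select any $k$ labels [11]. Here the forms have $n^2$ degrees of freedom, and the loss occurs even when only $n$ workers need to transmit.

**Contributions.** Under the channel assumptions (C1)–(C2) and the output map (4) below, with $n$ fixed and $L\to\infty$:

i) We prove that the best PDG network performs exactly as an optimal policy with one antenna fewer. The same holds for its dual value.

ii) We find the exact tradeoff between the growth exponent $\gamma$ of the signal entering the last convolution and the number of usable antennas, for non-integer $1/\gamma$.

iii) We show that self-loops and an output bias restore optimality for $\gamma>1$, and that for spatially white channels they leave the tradeoff unchanged for $\gamma<1$.

**Paper outline.** Sections II and III give the model and the problem. Section IV states and proves the results, with technical steps in the appendices. Section V draws consequences for PDG, and Section VI concludes.

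**Notation.** The adjoint of $A$ is $A^*$. Its spectral and Frobenius norms are $\|A\|$ and $\|A\|_F$. We write $\mathbf 1$ for the all-ones vector, $\mathbb 1(\cdot)$ for an indicator, and $[x]_+=\max(x,0)$. Constants in $O(\cdot)$ may depend on fixed parameters, but never on $L$, the channel realization, or the network.

## II. System Model

### A. Multiuser Interference Network

A base station with $n\ge2$ antennas applies matched filters to $L$ workers with channels $h_1,\dots,h_L\in\mathbb C^n$. We normalize the noise variance to one and set $\alpha_i=\|h_i\|^2$ and $u_i=h_i/\|h_i\|$. The CSI matrix of [2], including its diagonal, and the signal-to-interference-plus-noise ratios are

$$H_{ij}=|u_i^*h_j|^2,\qquad \mathrm{SINR}_i=\frac{\alpha_ip_i}{1+\sum_{j\ne i}H_{ij}p_j},\tag{1}$$

where $p\in[0,P_{\max}]^L$ is the power vector. Worker $i$ has rate $R_i=B\log(1+\mathrm{SINR}_i)$ and packet success rate $\mathrm{PSR}_i=e^{-m/\mathrm{SINR}_i}$, where $m>0$ is the waterfall threshold. Both vanish when $p_i=0$. Given the channels, the expected number of delivered updates is

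$$N(p,H)=\sum_{i=1}^L\mathrm{PSR}_i .$$

### B. Graph Convolutional Power Policies

For $\iota\in\{0,1\}$, let $d=(H+\iota I)\mathbf 1$, $D=\operatorname{diag}(d)$, and $G=D^{-1/2}(H+\iota I)D^{-1/2}$. A $T$-layer network starts from $Z^{(0)}=P_{\max}\mathbf 1$ and computes

$$Z^{(t)}=\mathrm{ELU}\big(GZ^{(t-1)}\Theta^{(t)}\big),\qquad 1\le t<T,\tag{2}$$

$$\zeta=Z^{(T-1)}\Theta^{(T)}\in\mathbb R^L,\qquad z=G\zeta+b\mathbf 1,\qquad p_i=\varphi(z_i).\tag{3}$$

Here $\mathrm{ELU}(x)$ equals $x$ for $x>0$ and $e^x-1$ otherwise. We call $z$ the logits. A *PDG network*, the architecture specified in [2], has $\iota=0$ and $b=0$. An *augmented network* has the self-loops of [12], that is $\iota=1$, and a trainable bias $b\in\mathbb R$.

The output map is a scaled sigmoid with a cutoff,

$$\varphi(z)=\frac{P_{\max}}{1+e^{-z}}\,\mathbb 1(z>-\kappa\ln L),\tag{4}$$

where $\kappa>0$ is any fixed constant. The implementation in [2] rounds powers below $10^{-20}$ to zero, a level meant to be negligible at the receiver. With unbounded fading, no fixed level stays negligible as $L\to\infty$, so we let it decay as $L^{-\kappa}$. Our upper bounds also hold with no cutoff. We make no claim for a cutoff held fixed as $L\to\infty$.

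A network has *amplitude at most $L^\gamma$* if $\max\{\|\zeta\|_\infty,|b|\}\le L^\gamma$ with probability at least $1-1/L$. The choice $\gamma=\infty$ imposes no restriction.

## III. Problem Formulation

We take the problem of [2] with equal worker weights and common thresholds $r_0,e_0\ge0$, and multiply its objective by $L$:

$$\begin{aligned}P_L^\star=\sup_{p(\cdot)}\ &\mathbb E\,N(p(H),H)\\ \text{s.t. }\ &\mathbb E[R_i\mid p_i>0]\ge r_0,\qquad \mathbb E\Big[\frac{R_i}{p_i+P_{\mathrm c}}\,\Big|\,p_i>0\Big]\ge e_0\qquad\forall i.\end{aligned}\tag{P}$$

Here $P_{\mathrm c}$ is the static power consumption. A worker that never transmits is assigned zero slack in both constraints.

Let $P_L(\gamma)$ be the value of (P) over PDG networks of any depth and width with amplitude at most $L^\gamma$. Define $P_L^+(\gamma)$ likewise for augmented networks, and set $\sup\emptyset=0$. The dual value of PDG, after eliminating the auxiliary variables of [2], is

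$$D_L=\inf_{\lambda\ge0}\ \sup_{\text{PDG networks}}\big\{\mathbb EN+\lambda^\top(\text{constraint slacks})\big\}.$$

If $U_L$ is the supremum of $\mathbb EN$ over all PDG networks, feasible or not, then weak duality and the choice $\lambda=0$ give

$$P_L(\infty)\le D_L\le U_L.\tag{5}$$

**Problem 1.** Find the limits of these values as $L\to\infty$, with the channel law and all other system parameters fixed.

The answer involves a single function. Let $f(x)=e^{m-m/x}$ on $(0,1]$, so that $\mathrm{PSR}_i=f(x_i)$ for the *share* $x_i=\mathrm{SINR}_i/(1+\mathrm{SINR}_i)$. For an integer $r\ge0$, define

$$V(r)=\sup\Big\{\sum_{k=1}^Kf(x_k):\ K\ge0,\ x_k\in(0,1],\ \sum_kx_k\le r\Big\}.\tag{6}$$

Appending the share $1$ shows that $V(r+1)\ge V(r)+1$. The ratio $f(x)/x$ is largest at $x=\min\{m,1\}$, so $V(r)=r$ when $m\ge1$. When $m<1$ and $r\ge1$,

$$\Big(1-\frac{m^2}{4r^2}\Big)\frac{re^{m-1}}m\le V(r)\le\frac{re^{m-1}}m.\tag{7}$$

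For the lower bound, take $K$ equal shares with $K$ an integer nearest to $r/m$, and use $ye^{1-y}\ge1-(1-y)^2$ at $y=mK/r$.

## IV. Optimality Analysis

### A. Main Results

We make two assumptions throughout.

(C1) The channels are independent copies of a vector $h$ whose density is continuous and positive on $\mathbb C^n\setminus\{0\}$. The direction $h/\|h\|$ has a bounded density on the unit sphere.

(C2) All moments of $\|h\|$ are finite.

Both hold for Rayleigh or Rician fading with nonsingular covariance. They still hold after multiplication by an independent positive path-loss or shadowing factor with finite moments. We do not assume that the optimal worker selection is known, as is done in [2, (AS3)].

**Theorem 1.** *Under (C1)–(C2) and (4), for all $r_0,e_0\ge0$,*

$$\lim_{L\to\infty}P_L^\star=V(n),\qquad \lim_{L\to\infty}P_L(\infty)=\lim_{L\to\infty}D_L=\lim_{L\to\infty}U_L=V(n-1).$$

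**Theorem 2.** *Under the same assumptions, if $\gamma>0$ and $1/\gamma$ is not an integer, then*

$$\lim_{L\to\infty}P_L(\gamma)=V\big([\,n-\lceil1/\gamma\rceil\,]_+\big).$$

**Theorem 3.** *Under the same assumptions, $P_L^+(\gamma)\to V(n)$ for every $\gamma>1$. If instead $0<\gamma<1$, $1/\gamma$ is not an integer, and the channel is spatially white, meaning $\mathbb E\,hh^*=\beta^2I$ for some $\beta>0$, then*

$$\lim_{L\to\infty}P_L^+(\gamma)=V\big([\,n-\lceil1/\gamma\rceil\,]_+\big)\le V(n-2).$$

Four layers suffice to reach every positive limit above. For example, with $n=4$, $m\ge1$, and white Rayleigh fading, the limiting numbers of delivered updates are as follows.

| Amplitude exponent | $\gamma<\frac13$ | $\frac13<\gamma<\frac12$ | $\frac12<\gamma<1$ | $\gamma>1$ |
|---|---|---|---|---|
| PDG network | 0 | 1 | 2 | 3 |
| Augmented network | 0 | 1 | 2 | 4 |

### B. Throughput Near a Subspace

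The first lemma is a stable form of the user-capacity bound of Viswanath, Anantharam, and Tse [13]. Its proof uses the trace argument behind the Welch bound [14]. Let $C_f=\sup_{(0,1]}f'<\infty$.

**Lemma 1.** *Let $\Pi$ be an orthogonal projection of rank $r\ge1$, and let $\eta\in[0,1)$. If $\|\Pi u_i\|^2\ge1-\eta$ for all $i$ in a set $\mathcal U$, then for every power vector*

$$\sum_{i\in\mathcal U}\mathrm{PSR}_i\le V(r)+2nC_f\eta.$$

*In particular, $N(p,H)\le V(n)$.*

*Proof.* Remove the silent workers from $\mathcal U$. With $q_i=\alpha_ip_i$ and $\chi_{ij}=|u_i^*u_j|^2$, the shares are $x_i=q_i/(1+\sum_j\chi_{ij}q_j)$. Put $X=\sum_{i\in\mathcal U}x_i$ and $Q=\sum_{i\in\mathcal U}x_iu_iu_i^*$. Pairing $(i,j)$ with $(j,i)$ and using the arithmetic-geometric mean inequality,

$$X=\sum_{i\in\mathcal U}\frac{x_i^2}{x_i}\ge\sum_{i,j\in\mathcal U}\chi_{ij}x_i^2\frac{q_j}{q_i}\ge\sum_{i,j\in\mathcal U}\chi_{ij}x_ix_j=\|Q\|_F^2.$$

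Hence $(1-\eta)X\le\operatorname{tr}(\Pi Q)\le\sqrt r\,\|Q\|_F\le\sqrt{rX}$, so $(1-\eta)^2X\le r$. The case $\Pi=I$, $\eta=0$ gives $X\le n$. The numbers $(1-\eta)^2x_i$ are feasible in (6), and $f(x_i)\le f((1-\eta)^2x_i)+2C_f\eta x_i$. Summing over $\mathcal U$ proves the claim. ∎

### C. What the Last Convolution Can Select

Let $\Sigma_L=L^{-1}(\iota I+\sum_jh_jh_j^*)$ and $s_i=\sqrt{d_i/L}$, so that $s_i^2=u_i^*\Sigma_Lu_i$. Substituting (1) into the definition of $G$ gives

$$(G\zeta)_i=\frac{u_i^*A_\zeta u_i}{s_i}+\iota\frac{\zeta_i}{d_i},\qquad A_\zeta=\frac1L\sum_j\frac{\zeta_j}{s_j}h_jh_j^*.\tag{8}$$

Thus all hidden layers of a PDG network act through one $n\times n$ Hermitian matrix. That matrix may depend on the channels in any way, so our estimates must be uniform over it.

Let $\bar\alpha=\mathbb E\|h\|^2$. On Hermitian matrices with the Frobenius inner product, define the self-adjoint operator $\mathcal MA=L^{-1}\sum_j(u_j^*Au_j)\,h_jh_j^*$.

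**Lemma 2.** *There is a constant $C_0\ge1$, depending only on the channel law, such that for each $\epsilon\in(0,\frac12)$ the following hold with probability $1-O(L^{-2})$.*

*(R1) $\max_i\alpha_i\le L^\epsilon$ and $\|\Sigma_L-\mathbb E\,hh^*\|\le L^{\epsilon-1/2}$.*

*(R2) $C_0^{-1}\le s_i\le C_0$ for all $i$, $\ \mathcal M\succeq C_0^{-1}\mathrm{Id}$, and $\bar\alpha/2\le L^{-1}\sum_i\alpha_i\le2\bar\alpha$.*

*(R3) For every Hermitian $A$ and unit vector $v$, if the set*

$$\mathcal K(A,v)=\{y\in\mathbb C^n:\ y^*Ay\ge0,\ |v^*y|\ge1/(2n)\}$$

*has probability $\rho\ge L^{\epsilon-1}$ under the channel law, then it contains at least $L\rho/2$ of the channels.*

*Proof.* See Appendix A. ∎

The next lemma relates the probability of a quadratic cone to its shape.

**Lemma 3.** *Let $A$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1>0$. Put $a_j=\lambda_1/\max\{\lambda_1,-\lambda_j\}$, so that $1=a_1\ge\dots\ge a_n>0$. Let $v$ be a unit vector with $v^*Av\ge0$.*

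*(a) If $\Pi$ projects onto the first $r<n$ eigenvectors, then $\|\Pi v\|^2\ge1-2a_{r+1}$.*

*(b) $\mathbb P(h\in\mathcal K(A,v))\ge c_0\prod_ja_j$, where $c_0>0$ depends only on the channel law.*

*Proof.* Scale $A$ so that $\lambda_1=1$, and use its eigenbasis. Since $1/a_j\le2-\lambda_j$,

$$\sum_j|v_j|^2/a_j\le2-v^*Av\le2,$$

which gives (a). By Cauchy–Schwarz it also gives $\sum_ja_j|v_j|^2\ge\frac12$. Hence some $k$ satisfies $a_k|v_k|^2\ge1/(2n)$. Consider

$$\mathcal B=\Big\{y:\ 1\le|y_1|^2\le2,\ \ \frac{a_j}{2n}\le|y_j|^2\le\frac{a_j}n\ \text{ for }j\ge2\Big\}.$$

Because $\lambda_j\ge-1/a_j$, every $y\in\mathcal B$ has $y^*Ay\ge1-(n-1)/n>0$. It also has $|v_ky_k|\ge1/(2n)$.

The reflection $y_k\mapsto-y_k$ preserves $\mathcal B$ and volume, and it changes $v^*y$ by $2\bar v_ky_k$. So at least one point of each reflected pair lies in $\mathcal K(A,v)$. The volume of $\mathcal B$ is $\pi^n(2n)^{1-n}\prod_ja_j$. Finally, $\mathcal B$ lies in the shell $1\le\|y\|^2\le3$, where the density has a positive minimum. This proves (b). ∎

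We can now bound the throughput on each regular channel realization.

**Proposition 1.** *Fix $c\in\{1,\dots,n\}$, $C\ge1$, and a finite $\gamma>0$ with $\Delta=1-\gamma(c-1)>0$. Let $r=n-c$ and $0<\epsilon<\min\{\kappa,\Delta\}/(13C_0^2)$. Suppose that (R1)–(R3) hold and that, for some Hermitian $A_0$,*

$$\Big|z_i-\frac{u_i^*A_0u_i}{s_i}\Big|\le\epsilon\ln L\qquad\forall i.\tag{9}$$

*If $c\ge2$, suppose also that $\|A_0\|\le CL^\gamma$. Then*

$$N(\varphi(z),H)\le V(r)+O\big(L^{-\Delta/(2n)}\big).$$

*Proof.* Take $L$ large. Let $\mathcal U$ be the set of workers with $\mathrm{SINR}_i\ge m/(2\ln L)$. The remaining workers contribute at most $L\cdot L^{-2}$ to $N$, so we may assume $\mathcal U\ne\emptyset$.

*Step 1: the workers in $\mathcal U$ lie in a cone whose members all transmit.* For $i\in\mathcal U$, (R1) gives

$$P_{\max}e^{z_i}\ge p_i\ge\frac{\mathrm{SINR}_i}{\alpha_i}\ge\frac{mL^{-\epsilon}}{2\ln L}.$$

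So $z_i\ge-2\epsilon\ln L$, and (9) with (R2) yields $u_i^*A_0u_i\ge-3C_0\epsilon\ln L$. Set

$$A=A_0+4C_0\epsilon(\ln L)I.$$

Then $u_i^*Au_i\ge1$ for all $i\in\mathcal U$, and therefore $\lambda_1(A)\ge1$.

Conversely, any worker $j$ with $h_j^*Ah_j\ge0$ has $z_j\ge-5C_0^2\epsilon\ln L>-\kappa\ln L$. This worker is above the cutoff, and

$$p_j\ge\tfrac12P_{\max}L^{-5C_0^2\epsilon}.\tag{10}$$

*Step 2: the cone has small probability.* Fix $i\in\mathcal U$, and let $\rho$ be the probability of $\mathcal K(A,u_i)$. The interference at $i$ is at most $\alpha_ip_i/\mathrm{SINR}_i=O(L^\epsilon\ln L)$.

If $\rho\ge L^{\epsilon-1}$, then (R3) provides at least $L\rho/4$ workers $j\ne i$ that satisfy (10) and $H_{ij}\ge1/(4n^2)$. Hence $\rho L^{1-5C_0^2\epsilon}=O(L^\epsilon\ln L)$. This bound is immediate if $\rho<L^{\epsilon-1}$. In both cases, Lemma 3(b) gives

$$\prod_ja_j=O\big(L^{-1+6C_0^2\epsilon}\ln L\big).\tag{11}$$

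*Step 3: the cone is close to a subspace.* The $r$ factors $a_2,\dots,a_{r+1}$ are each at least $a_{r+1}$. If $c\ge2$, the last $c-1$ factors are each at least $1/(CL^\gamma)$, because $\lambda_1\ge1$ and $-\lambda_n\le\|A_0\|$. Thus (11) implies

$$a_{r+1}^{\,r}=O\big(L^{-\Delta+6C_0^2\epsilon}\ln L\big),$$

which is at most $L^{-\Delta/2}$ for large $L$.

For $r=0$ this is a contradiction, so $\mathcal U$ is empty. For $r\ge1$, Lemma 3(a) applies to every $u_i$ with $i\in\mathcal U$, with the same projection. Lemma 1 with $\eta=2L^{-\Delta/(2r)}$ finishes the proof. ∎

### D. Matching Constructions

Two facts show that nothing more is lost. First, the hidden layers can compute any equivariant function of $G$.

**Lemma 4.** *Let $L\ge2$ and $\iota\in\{0,1\}$.*

*(a) Almost surely, $G$ has positive entries and distinct row sums, and $H/\operatorname{tr}H$ is a measurable function of $G$. The law of the smallest row sum has no atoms.*

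*(b) Every measurable permutation equivariant map $G\mapsto\zeta^\circ(G)\in\mathbb R^L$ is a limit in probability of vectors $\zeta$ computed by four-layer networks.*

*Proof.* See Appendix B. ∎

Second, the last convolution can isolate an approximate copy of any fixed configuration of low enough dimension. Call $(\iota,r,\gamma)$, with $\gamma$ finite, *attainable* in either of these cases:

- (A) $1\le r\le n-1$, $\gamma>1/(n-r)$, and either $\iota=0$ or $r\le n-2$;
- (B) $r=n$, $\gamma>1$, and $\iota=1$.

**Lemma 5.** *Let $(\iota,r,\gamma)$ be attainable. Fix nonzero $g_1,\dots,g_K\in\mathbb C^r$ and $\delta>0$. With probability tending to one, there are a linear isometry $J:\mathbb C^r\to\mathbb C^n$, distinct workers $i_1,\dots,i_K$, and a vector $\zeta$ with $\|\zeta\|_\infty<L^\gamma$ such that*

$$\|h_{i_k}-Jg_k\|<\delta\quad\text{and}\quad(G\zeta)_{i_k}\ge2\kappa\ln L\qquad\forall k,$$

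*while $(G\zeta)_j\le-2\kappa\ln L$ for every other worker $j$.*

*Proof.* See Appendix C. ∎

**Proposition 2.** *If $(\iota,r,\gamma)$ is attainable, then for all large $L$ there are four-layer networks with $b=0$ and amplitude at most $L^\gamma$ that are feasible for (P) and satisfy $\mathbb EN\ge V(r)-o(1)$.*

*Proof.* In most rounds we serve a nearly optimal configuration. In a small fraction of rounds we serve one very strong worker, which meets the constraints.

Fix $\eta\in(0,1)$. Choose $x_1,\dots,x_K\in(0,1]$ with $\sum_kf(x_k)>V(r)-\eta$ and $\sum_kx_k=r$, appending shares if necessary. Choose $\bar R>0$ with

$$\frac{\eta\bar R}{2(K+1)}\ge\max\{r_0,\ e_0(P_{\max}+P_{\mathrm c})\}.\tag{12}$$

By Lemma 4(a), $\tilde H=L\bar\alpha H/(2\operatorname{tr}H)$ is a function of $G$. On (R2), $\tilde H=\theta H$ with $\theta\in[\frac14,1]$. Each SINR computed from $\theta H$ is nondecreasing in $\theta$.

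Given $G$, call $\zeta$ *admissible* if $\|\zeta\|_\infty<L^\gamma$, no entry of $G\zeta$ equals $-\kappa\ln L$, and at most $K$ entries exceed that value. With $p=\varphi(G\zeta)$, an admissible vector is

- of *type I* if $N(p,\tilde H)>V(r)-\eta$;
- of *type II* if $\sum_iR_i(p,\tilde H)>\bar R$.

All three conditions are open in $\zeta$.

*Both types exist with probability tending to one.* Horn's theorem [15] implies that any vector in $[0,1]^K$ with integer sum $r$ is the diagonal of a rank-$r$ orthogonal projection. Factoring that projection gives $g_k\in\mathbb C^r$ with $\|g_k\|^2=x_k$ and $\sum_kg_kg_k^*=I$, as in [13].

Suppose that only $K$ workers transmit, at full power, with channels $aJg_k$. Their shares computed from $H/4$ are $x_kq/(1+q)$, where $q=a^2P_{\max}/4$. For a large fixed $a$, the throughput exceeds $V(r)-\eta$. This strict inequality survives small changes in the channels and powers, uniformly in $J$. Lemma 5 therefore supplies a type I vector. Applied to a single vector of large norm, it supplies a type II vector.

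*An equivariant choice.* Order the workers by the row sums of $G$, and fix an enumeration of $\mathbb Q^L$. If the smallest row sum is below its $\eta$-quantile, let $\zeta^\circ(G)$ be the first type II vector. Otherwise let it be the first type I vector. If the required type does not exist, use $-L^{\gamma/2}\mathbf 1$.

Row sum $i$ of $G$ is a weighted average of the ratios $s_i/s_j$. On (R2) it is at least $C_0^{-2}$, so the fallback vector is admissible for large $L$.

The map $\zeta^\circ$ is measurable and equivariant. By openness and Lemma 4(b), for each $L$ some four-layer network preserves its admissibility and type except with probability $L^{-2}$. The vector $\zeta$ of this network is

- admissible with probability $1-O(L^{-2})$;
- of type I with probability at least $1-\eta-o(1)$;
- of type II with probability at least $\eta-o(1)$.

*Value and feasibility.* The amplitude bound holds for large $L$, and $\mathbb EN\ge(1-\eta-o(1))(V(r)-\eta)$. The expected number of transmitters is at most $K+O(1/L)$. By equivariance and (C1), for every $i$ and large $L$,

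$$\mathbb E[R_i\mid p_i>0]=\frac{\mathbb E\sum_jR_j}{\mathbb E\sum_j\mathbb 1(p_j>0)}\ge\frac{\eta\bar R}{2(K+1)}.$$

Together with (12) and $p_i\le P_{\max}$, this gives both constraints. Letting $\eta$ decrease to zero slowly with $L$ completes the proof. ∎

### E. Proofs of the Theorems

*Proof of Theorem 1.* Lemma 1 gives $P_L^\star\le V(n)$. Proposition 2 in case (B) gives feasible policies that approach this value.

By (8), every PDG network satisfies (9) with $A_0=A_\zeta$ and zero error. Apply Proposition 1 with $c=1$, which needs no bound on $A_0$, and use $N\le V(n)$ when (R1)–(R3) fail. This gives

$$U_L\le V(n-1)+O(L^{-1/(2n)}).$$

Proposition 2 with $(\iota,r,\gamma)=(0,n-1,2)$ gives $\liminf P_L(\infty)\ge V(n-1)$. Now use (5). ∎

*Proof of Theorem 2.* Let $c=\min\{n,\lceil1/\gamma\rceil\}$, so that $\gamma(c-1)<1$. On (R2), $\|A_\zeta\|\le2\bar\alpha C_0\|\zeta\|_\infty$. Thus Proposition 1 applies outside an event of probability $O(1/L)$, and $\limsup P_L(\gamma)\le V(n-c)$.

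If $c=n$, the limit is zero. Otherwise $\gamma>1/c$, since $1/\gamma$ is not an integer, and Proposition 2 gives the matching lower bound. ∎

*Proof of Theorem 3.* For $\gamma>1$, use Lemma 1 and Proposition 2 in case (B).

For $\gamma<1$, define $c\ge2$ as in the previous proof. We absorb the bias into the Hermitian form. The identity $2\beta s_i=\beta^2+s_i^2-(s_i-\beta)^2$ gives

$$b=\frac{u_i^*A_bu_i}{s_i}-\frac{b(s_i-\beta)^2}{2\beta s_i},\qquad A_b=\frac b{2\beta}(\beta^2I+\Sigma_L).$$

Suppose that (R1)–(R3) hold and $\max\{\|\zeta\|_\infty,|b|\}\le L^\gamma$. Whiteness and (R1) give $|s_i-\beta|=O(L^{\epsilon-1/2})$, so the remainder above is $O(L^{\gamma+2\epsilon-1})$. The self-loop term in (8) is $O(L^{\gamma-1})$.

If we also take $2\epsilon<1-\gamma$, then (9) holds for large $L$ with $A_0=A_\zeta+A_b$ and $\|A_0\|=O(L^\gamma)$. Proposition 1 gives the upper bound. When $c<n$, Proposition 2 in case (A) gives the lower bound. ∎

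## V. Consequences for PDG

**The parameterization error.** Theorem 2 of [2] bounds the dual value from below by the optimum minus an error term. By our Theorem 1, any valid error term is at least $V(n)-V(n-1)-o(1)$ in our normalization, at every depth and width. This is a fraction $1/n$ of the optimum for $m\ge1$, and it tends to the same fraction as $m\to0$ by (7). Restricting the parameters as in [2, (AS3)] can only lower the dual value.

**Unequal worker weights.** The weights are not inputs to the network. Under (C1), equivariance gives all workers the same expected PSR, both for PDG and for our policy attaining $V(n)$. Hence, for any choice of weights, the ratio of the PDG value to the optimum is at most $V(n-1)/V(n)+o(1)$.

**Transfer across network sizes.** On (R2), the row sums of $G$ are at most $C_0^2$. Since $|\mathrm{ELU}(x)|\le|x|$,

$$\|\zeta\|_\infty\le P_{\max}C_0^{2(T-1)}\prod_t\|\Theta^{(t)}\|_1,$$

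where $\|\cdot\|_1$ is the largest absolute column sum. By Theorem 2, at bounded depth this product must grow at least as $L^{1/(n-1)-o(1)}$ for PDG to keep its throughput away from zero. It must grow at least as $L^{1-o(1)}$ for the limiting throughput to exceed $V(n-2)$. The upper bounds do not use feasibility, so every network with fixed weights has $\mathbb EN\to0$.

**Comparison with a rule that ignores the graph.** For small $m$, the lost antenna is worth more than everything PDG gains from the interference coefficients.

**Corollary 1.** *In the setting of Theorem 1, let $m\le1/n$ and $r_0=e_0=0$, and let $h/\|h\|$ be uniform and independent of $\|h\|$. For all large $L$, a policy that reads only the diagonal of $H$ outperforms every PDG network.*

*Proof.* Let the $K=\lceil n/m\rceil$ strongest workers transmit with equal received power $q$, equal to $P_{\max}$ times the $K$th largest gain. Then $q\to\infty$ in probability. Since $\mathbb E|u_i^*u_j|^2=1/n$ for $i\ne j$, Jensen's inequality gives

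$$\mathbb EN\ge Ke^{-m(K-1)/n}\,\mathbb E\,e^{-m/q}\ge\frac n{em}-o(1).$$

By (7), $V(n-1)\le(n-1)e^{1/n}/(em)<n/(em)$. Theorem 1 now gives the claim. ∎

## VI. Conclusion

Under (C1)–(C2) and a polynomially vanishing cutoff, the PDG architecture loses exactly one receive antenna in the many-worker limit. The loss arises in the last convolution, so no change to the hidden layers removes it. Self-loops remove it when the amplitude may grow as $L^\gamma$ with $\gamma>1$.

These results are asymptotic. They do not conflict with the experiments of [2], where $L\le32$ is below $n^2=100$. Our constructions depend on $L$ and the channel law, and they give no bound on width or training time. The size at which the loss becomes visible remains open. So do the boundary exponents $\gamma=1,\frac12,\dots,\frac1{n-1}$, where our proof of Theorem 2 gives only the upper bound.

## Appendix A: Proof of Lemma 2

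An average of $L$ independent copies of a centered variable with all moments finite has $2q$th moment $O(L^{-q})$. Markov's inequality with large $q$, together with a union bound for $\max_i\alpha_i$, gives (R1).

The same concentration applies to the entries of $\mathcal M$. Both $\mathbb E\,hh^*$ and $\mathbb E\mathcal M$ are positive definite. For the latter, (C1) gives $\mathbb E[\alpha_1(u_1^*Au_1)^2]>0$ for every Hermitian $A\ne0$. This proves (R2).

For (R3), we use Vapnik's relative deviation inequality [16]. For a class of sets with growth function $S$, a law $\mu$, and its empirical law $\mu_L$,

$$\mathbb P\Big(\exists\,\mathcal K:\ \mu(\mathcal K)-\mu_L(\mathcal K)>\tau\sqrt{\mu(\mathcal K)}\Big)\le4S(2L)e^{-L\tau^2/4}.$$

Each $\mathcal K(A,v)$ is the preimage of an intersection of two half-spaces under the map $y\mapsto yy^*\in\mathbb R^{n^2}$, so $S$ is polynomially bounded. Take $\tau=\frac12L^{(\epsilon-1)/2}$. The right side is then $O(L^{-2})$, and $\tau\sqrt\rho\le\rho/2$ whenever $\rho\ge L^{\epsilon-1}$. ∎

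## Appendix B: Proof of Lemma 4

**Part (a).** The entries are almost surely positive by (C1). The row sums

$$\xi_i=\sum_j\frac{(H+\iota I)_{ij}}{d_i}\sqrt{\frac{d_i}{d_j}}$$

are real analytic on the connected set $(\mathbb C^n\setminus\{0\})^L$.

Take $h_1=\dots=h_{L-1}=(2,0,\dots,0)$ and $h_L=(1,1,0,\dots,0)/\sqrt2$. Then $d_1=4(L-1)+\frac12+\iota$ exceeds $d_L=2(L-1)+1+\iota$, so $\xi_1>1>\xi_L$. By relabeling, no $\xi_i$ is constant, and no difference $\xi_i-\xi_j$ with $i\ne j$ vanishes identically. A nonzero analytic function vanishes only on a null set. This proves that the row sums are distinct and have no atoms.

Since $G\sqrt d=\sqrt d$, the Perron–Frobenius theorem shows that $G$ determines $d$, and hence $H+\iota I$, up to a positive factor. This suffices for $\iota=0$. For $\iota=1$, it determines

$$\varrho=\frac{H_{12}}{H_{21}}=\frac{\alpha_2}{\alpha_1},\qquad \varrho'=\frac{1+\alpha_2}{1+\alpha_1}.$$

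Almost surely $\alpha_1\ne\alpha_2$, and then $\alpha_1=(\varrho'-1)/(\varrho-\varrho')$ fixes the factor.

**Part (b).** We use the Stone–Weierstrass theorem, a standard tool for graph networks [8], [17]. By equivariance, it suffices to consider positive matrices with strictly increasing row sums. By Lusin's theorem, some compact set $\mathcal G$ of such matrices carries all but an arbitrarily small part of the probability, and $\zeta^\circ$ is continuous on it.

Let $\Omega=\mathcal G\times\{1,\dots,L\}$. Define a bounded operator on $C(\Omega)$ by

$$(\mathsf G\psi)(G,i)=\sum_jG_{ij}\psi(G,j).$$

Let $\mathcal F_t$ be the closed linear span of all possible columns of $Z^{(t)}$. Networks can be run in parallel, so $\mathrm{ELU}(g)\in\mathcal F_t$ for every $g\in\mathsf G\mathcal F_{t-1}$. It remains to prove $\mathcal F_3=C(\Omega)$.

*Claim.* If $1\in\mathcal F_{t-1}$, then $\mathcal F_t$ contains every continuous function that agrees at any two points not separated by $\mathsf G\mathcal F_{t-1}$.

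To prove this, note that $\xi=\mathsf G1$ has a positive minimum. So $\mathrm{ELU}(-a\xi)\to-1$ uniformly as $a\to\infty$, and $1\in\mathcal F_t$. It follows that $e^g=1+\mathrm{ELU}(g)\in\mathcal F_t$ for every nonpositive $g\in\mathsf G\mathcal F_{t-1}$. These exponentials span a unital algebra. If some $g\in\mathsf G\mathcal F_{t-1}$ separates two points, then so does $-\xi$ or $g-a\xi$, and both are nonpositive for large $a$. Stone–Weierstrass gives the claim.

The space $\mathcal F_0$ consists of the constants, and we apply the claim three times.

1. $\mathcal F_1$ contains $\phi(\xi)$ for every continuous $\phi$.
2. The values of $\mathsf G\mathcal F_1$ at $(G,i)$ determine the measure $\sum_jG_{ij}\delta_{\xi_j}$. Its masses, read from left to right, are row $i$. Its total mass is $\xi_i$, whose position in the support is $i$. So $\mathcal F_2$ contains $\mathbb 1(i=j)$ and $\mathbb 1(i=j)G_{ik}$ for all fixed $j,k$.
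3. Applying $\mathsf G$ to these functions gives $G_{ij}$ and $G_{ij}G_{jk}$. Their ratios determine $G$, and the row sum then determines $i$. So $\mathsf G\mathcal F_2$ separates all points, and $\mathcal F_3=C(\Omega)$. ∎

## Appendix C: Proof of Lemma 5

After perturbing the $g_k$ and reducing $\delta$, we may assume that the balls of radius $\delta$ around them are disjoint and that $\delta<\min_k\|g_k\|/2$.

**Case (A).** Put $c=n-r$ and $t=L^{-1/c}$. Selecting users close to a subspace is familiar from opportunistic interference mitigation [18]. Here we need a subspace whose neighborhood contains the desired configuration and no other worker.

Fix isometries $J_1,\dots,J_w$ with distinct ranges $W_1,\dots,W_w$. Define tubes and cells by

$$\mathcal T_l=\{y\ne0:\operatorname{dist}(y/\|y\|,W_l)^2\le3t\},$$

$$\mathcal B_{lk}=\{y:\ \|y-J_lg_k\|<\delta,\ \operatorname{dist}(y/\|y\|,W_l)^2\le t\}.$$

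For large $L$ we have three estimates, with $C_1,c_1>0$ independent of $l$ and $w$.

- **$\mathbb P(h\in\mathcal T_l)\le C_1/L$.** For a uniform direction, the squared distance to $W_l$ has the $\mathrm{Beta}(c,r)$ law, so the tube has measure $O(t^c)$. The direction of $h$ has a bounded density.
- **$\mathbb P(h\in\mathcal B_{lk})\ge c_1/L$.** The cell contains the product of a ball of radius $\delta/2$ in $W_l$ and a ball of radius $\sqrt t\,\|g_k\|/2$ in $W_l^\perp$. This product has volume proportional to $t^c$, and it lies in a fixed compact shell where the density is positive.
- **$\mathbb P(h\in\mathcal T_l\cap\mathcal T_{l'})=o(1/L)$ for $l\ne l'$.** Directions in the intersection are within $O(\sqrt t)$ of $W_l\cap W_{l'}$, which has codimension at least $c+1$. If that subspace is $\{0\}$, the intersection of the tubes is eventually empty.

With probability tending to one, no channel lies in two tubes. Delete the overlaps. The cells and the remaining parts of the tubes form finitely many disjoint sets, each of probability $O(1/L)$. By the Poisson limit of the multinomial law, their counts are within $o(1)$ in total variation of independent Poisson variables with the same means.

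Call tube $l$ successful if it contains exactly one channel in each cell and no others. In the Poisson model these events are independent, and each has probability at least $\rho_0=(c_1/2)^Ke^{-C_1}$. So some tube succeeds with probability at least $1-(1-\rho_0)^w-o(1)$. Since $w$ is arbitrary, an isometry $J$ with a successful tube exists with probability tending to one.

Let $\Pi^\perp$ project onto the orthogonal complement of the range of $J$. Choose $\gamma'\in(1/c,\gamma)$ and, on (R2), set

$$A=L^{\gamma'}(2tI-\Pi^\perp),\qquad \zeta_j=s_j\,u_j^*(\mathcal M^{-1}A)u_j.$$

Then $A_\zeta=A$ and $\|\zeta\|_\infty=O(L^{\gamma'})$. The first term in (8) is at least $L^{\gamma'-1/c}/C_0$ for the $K$ selected workers, and at most $-L^{\gamma'-1/c}/C_0$ for all others. If $\iota=1$, the second term is $O(L^{\gamma'-1})$, which is of smaller order because then $c\ge2$. The required inequalities follow for large $L$.

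**Case (B).** Take $J=I$. By (C1), with probability tending to one each ball around a $g_k$ contains a channel. Select one worker from each ball. Let $z$ equal $2\kappa\ln L$ on these workers and $-2\kappa\ln L$ elsewhere.

For Hermitian $A$, let $\Phi A=(u_i^*Au_i)_{i=1}^L$, and put $\Lambda=\operatorname{diag}(\alpha_i)$. Then $H=\Phi\Phi^*\Lambda$ and $\Phi^*\Lambda\Phi=L\mathcal M$. The Woodbury identity gives

$$(H+I)^{-1}=I-\Phi(\mathrm{Id}+L\mathcal M)^{-1}\Phi^*\Lambda.$$

On (R2),

$$\|\Phi^*\Lambda y\|_F\le2\bar\alpha L\|y\|_\infty,\qquad \|(\mathrm{Id}+L\mathcal M)^{-1}\|\le C_0/L,\qquad \|\Phi A\|_\infty\le\|A\|_F.$$

So $(H+I)^{-1}$ has norm $O(1)$ on $\ell_\infty$. The vector $\zeta=D^{1/2}(H+I)^{-1}D^{1/2}z$ satisfies $G\zeta=z$ and $\|\zeta\|_\infty=O(L\ln L)$, which is below $L^\gamma$ for large $L$. ∎
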